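\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}
\newtheorem{assumption}{Assumption}

\newcommand{\CX}{\widehat C_X^{\beta}}
\newcommand{\CYX}{\widehat C_{YX}^{\beta}}
\newcommand{\Cl}{\widehat C_\lambda^{\beta}}
\newcommand{\fz}{\widehat f_{\mathbf z,\lambda}}
\newcommand{\hT}{\widehat T}

\begin{document}

\title{A short proof of the error bounds for regularized learning from functional data with covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
This paper concerns importance-weighted spectral regularization in vector-valued reproducing kernel Hilbert spaces (vRKHS). \citet{HPPSS} bounded its error under covariate shift and a general source condition, in the target $L_2$ norm and in the vRKHS norm. We give a short proof of both bounds, with the same hypotheses, confidence level and explicit constants. The residual of the regularization scheme is dominated by a truncated power function, which is then perturbed by comparing matrix entries in two eigenbases. The same comparison relates the empirical and population norms. The argument needs no Cordes inequality, Neumann series or expansion of resolvent powers. It produces a deterministic estimate valid for every sample, and one application of Bernstein's inequality completes the proof.
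\end{abstract}

\section{Introduction}

In regression with functional outputs, one observes independent pairs $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from a source distribution $p$ on $X\times Y$, where $Y$ is a Hilbert space. The predictor built from them may have to work under another, target distribution $q$. One speaks of \emph{covariate shift} when only the law of the input changes:
\[
p(x,y)=p(y|x)\,p_X(x),\qquad q(x,y)=p(y|x)\,q_X(x).
\]
The task is then to approximate $f^*(x)=\int_Y y\,dp(y|x)$ in $L_2(q_X,Y)$. The usual remedy for the shift, going back to \citet{Shimodaira}, is to weight the sample by $\beta=dq_X/dp_X$.

For scalar outputs, \citet{Gizewski} combined such weights with general regularization schemes. Vector-valued schemes without a shift were studied by \citet{Rastogi} and \citet{Meunier}. \citet{HPPSS} brought the two settings together. Their main results, Theorems~16 and~17 of that paper, bound the error in $L_2(q_X,Y)$ and in the vRKHS norm and lead to optimal rates.

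The difficulty in these theorems is that the smoothness of $f^*$ is expressed through a function $\varphi$ of the population covariance operator, while the algorithm uses the empirical one. The classical analysis perturbs $\varphi$ itself, and so takes it to be a product of a Lipschitz and an operator monotone function \citep{Bauer}. \citet{BMM} replaced operator monotonicity by sublinearity, using a weighted Hilbert--Schmidt perturbation inequality. \citet{Gupta} dispensed with the factorization by perturbing a power of the resolvent in place of $\varphi$. They split that power into a fractional part, treated by a Neumann series and the Cordes inequality, and an integer part, treated by a telescoping identity. The proof of \citet{HPPSS} follows this route and imports one more resolvent estimate for the noise term. We know of no shorter earlier proof in this generality.

We keep the idea of \citet{Gupta} that $\varphi$ need not be perturbed, and we carry it out on scalars. Our only perturbation tool is a weighted form of the classical Hilbert--Schmidt estimate for Lipschitz functions \citep{Birman}. Its proof by two eigenbases appears in \citet{DRT}, who attribute it to A.~Maurer, and a closely related weighted form is in Appendix~A of \citet{BMM}. What we add is a scalar majorant of the residual to which this tool applies directly, for every real qualification and in both norms.

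\medskip
\noindent\textbf{Main contributions.}
\begin{itemize}
\item We prove one deterministic error estimate that covers both norms and needs no smallness condition (Theorem~\ref{thm:det}).
\item We deduce Theorems~16 and~17 of \citet{HPPSS} with their stated constants (Theorem~\ref{thm:main}). The only estimate we quote is Bernstein's inequality in Hilbert space.
\item We control the covariance error and the noise on a single event of probability at least $1-\delta$. The original argument intersects two such events, and so as written gives $1-2\delta$.
\end{itemize}

\noindent\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} recalls the estimator. Section~\ref{sec:rates} contains the assumptions, the error bounds and the rates. The three lemmas that need proof are proved in Section~\ref{sec:aux}.

\section{Preliminaries}\label{sec:prelim}

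Let $Y$ be a real separable Hilbert space. Let $k$ be a measurable scalar kernel on $X$ with separable RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We write $\|\cdot\|_{op}$ for the operator norm, $\|\cdot\|_2$ for the norm of the Hilbert--Schmidt class $\mathcal S_2$, and $u\otimes v$ for the operator $h\mapsto\langle h,v\rangle u$.

The vRKHS $\mathcal G$ of the kernel $k(x,t)Id_Y$ consists of the functions $f=C\phi(\cdot)$ with $C\in\mathcal S_2(\mathcal H,Y)$, and $\|f\|_{\mathcal G}=\|C\|_2$ \citep[Theorem~1]{Li}.

\begin{definition}\label{def:reg}
Functions $g_\lambda:[0,s]\to\mathbb R$, $0<\lambda\le s$, with residuals $r_\lambda(t)=1-tg_\lambda(t)$, form a \emph{regularization family with qualification} $\nu\in(0,\infty)$ if there are constants $D,B,\gamma,\gamma_\nu$ such that, for all $t,\lambda\in(0,s]$,
\begin{equation}\label{eq:reg}
|tg_\lambda(t)|\le D,\qquad |g_\lambda(t)|\le \frac B\lambda,\qquad
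|r_\lambda(t)|\le\gamma,\qquad |r_\lambda(t)|\,t^\nu\le\gamma_\nu\lambda^\nu .
\end{equation}
\end{definition}

We do not require $\nu$ to be maximal, so any finite $\nu$ may be used for a scheme of infinite qualification.

\begin{definition}
An \emph{index function} is a continuous, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. The qualification $\nu$ \emph{covers} $\varphi$ with constant $c>0$ if
\[
c\,\frac{t^\nu}{\varphi(t)}\le\frac{\sigma^\nu}{\varphi(\sigma)}\qquad\text{whenever }0<t\le\sigma\le s .
\]
\end{definition}

\section{The Operator Learning Algorithm under Covariate Shift}\label{sec:alg}

Define $C_X=\mathbb E_q[\phi(x)\otimes\phi(x)]=\mathbb E_p[\beta(x)\,\phi(x)\otimes\phi(x)]$ and
\[
\CX=\frac1n\sum_{i=1}^n\beta(x_i)\,\phi(x_i)\otimes\phi(x_i),\qquad
\CYX=\frac1n\sum_{i=1}^n\beta(x_i)\,y_i\otimes\phi(x_i).
\]
Weighted least squares over $\mathcal G$ has the normal equation $C\CX=\CYX$. The estimator of \citet{HPPSS} is its regularized solution
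\[
\fz=\Cl\,\phi(\cdot),\qquad \Cl=\CYX\,g_\lambda(\CX).
\]
Since $\CYX$ vanishes on the kernel of $\CX$, we may set $g_\lambda(0)=0$. Then \eqref{eq:reg} holds at $t=0$ as well, because $r_\lambda(t)\to1=r_\lambda(0)$ as $t\to0$.

For $f=C\phi(\cdot)$ and $a\in\{0,\frac12\}$, put $\|f\|_{(a)}=\|CC_X^a\|_2$, with $C_X^0=I$. As $\mathbb E_q\|C\phi(x)\|_Y^2=\operatorname{Tr}(CC_XC^*)$, these are the two norms of interest:
\[
\|f\|_{(0)}=\|f\|_{\mathcal G},\qquad \|f\|_{(1/2)}=\|f\|_{L_2(q_X,Y)} .
\]

\section{Learning Rates and Error Bounds}\label{sec:rates}

We work under the hypotheses of \citet{HPPSS}.

\begin{assumption}\label{as:k}
$k(x,x)\le\kappa^2$ for every $x\in X$.
\end{assumption}

\begin{assumption}\label{as:b}
$dq_X=\beta\,dp_X$ with $0\le\beta\le b$.
\end{assumption}

\begin{assumption}\label{as:y}
$\|y\|_Y\le M'$ almost surely, where $M'>0$.
\end{assumption}

\begin{assumption}[General source condition]\label{as:source}
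$f^*=C_*\phi(\cdot)$, where $C_*=C_o\varphi(C_X)$ for an index function $\varphi$ and some $C_o\in\mathcal S_2(\mathcal H,Y)$.
\end{assumption}

The last condition is also written $C_*\in\mathcal S_2(\mathcal H^\varphi,Y)$ in that paper. This means $C_*=\sum_jd_j\otimes\varphi(C_X)h_j$, with $(d_j)$ an orthonormal basis of $Y$ and $\sum_j\|h_j\|_{\mathcal H}^2<\infty$, and then $C_o=\sum_jd_j\otimes h_j$. As usual, $[0,s]$ is understood to contain the spectra of $C_X$ and $\CX$, for which $s\ge b\kappa^2$ suffices.

Fix $0<\lambda\le s$ and $0<\delta<1$. Set $T=C_X+\lambda I$, $\hT=\CX+\lambda I$ and $\mathcal N(\lambda)=\operatorname{Tr}(C_XT^{-1})$. The sample enters our estimates only through the two numbers
\[
\varepsilon=\frac1{\sqrt\lambda}\big\|(\hT-T)T^{-1/2}\big\|_2,\qquad
\eta=\frac{\kappa}{M'\sqrt\lambda}\big\|(\CYX-C_*\CX)T^{-1/2}\big\|_2 ,
\]
which will be compared with
\[
\theta=\left(\frac{4b\kappa^2}{n\lambda}+2\sqrt{\frac{b\kappa^2\mathcal N(\lambda)}{n\lambda}}\right)\log\frac2\delta .
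\]
In the notation of \citet{HPPSS}, $\theta=\lambda^{-1/2}\mathcal B_{n,\lambda}\log(2/\delta)$, so their condition~(14) on $\lambda$ reads $\theta\le\frac12$. Finally, put
\[
\alpha=\nu-a,\qquad \omega=1+(\gamma_\nu/\gamma)^{1/\nu}.
\]

We need two deterministic lemmas and two probabilistic ones.

\begin{lemma}\label{lem:HS}
Let Assumptions~\ref{as:k} and~\ref{as:b} hold. If $\psi:[\lambda,\infty)\to\mathbb R$ satisfies $|\psi(u)-\psi(v)|\le L|u-v|/\sqrt v$ for all $u,v\ge\lambda$, then
\[
\|\psi(\hT)-\psi(T)\|_2\le L\sqrt\lambda\,\varepsilon .
\]
\end{lemma}

The next lemma introduces the majorant. The parameter $m$ serves only to reproduce the published constants when $\alpha<1$, and may be taken equal to $1$ on a first reading.

\begin{lemma}\label{lem:w}
Suppose that $\nu$ covers $t^a\varphi(t)$ with constant $c$. Then $\alpha>0$, and for every $m\ge1$ the function
\[
w(u)=\min\{1,\,m\omega\lambda/u\}^{\alpha}
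\]
satisfies, for all $t\in[0,s]$ and $u,v\ge\lambda$,
\begin{align}
(t+\lambda)^a\,|r_\lambda(t)|&\le\gamma(\omega\lambda)^a\,w(t+\lambda),\label{eq:w1}\\
\varphi(t)\,w(t+\lambda)&\le c^{-1}(m\omega)^\alpha\varphi(\lambda),\label{eq:w2}\\
|w(u)-w(v)|&\le\frac{\max(1,\alpha)}{\sqrt{m\omega\lambda}}\,\frac{|u-v|}{\sqrt v}.\label{eq:w3}
\end{align}
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:Bern}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space, with $\|\xi-\mathbb E\xi\|\le K$ almost surely and $\mathbb E\|\xi-\mathbb E\xi\|^2\le\sigma^2$. With probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big\|\le\frac{2K\log(2/\delta)}{3n}+\sigma\sqrt{\frac{2\log(2/\delta)}{n}} .
\]
\end{lemma}

This is the usual consequence of \citet[Theorem~3.4]{Pinelis}. That theorem bounds the probability of a deviation of at least $t$ by $2\exp(-n\sigma^2K^{-2}h(Kt/\sigma^2))$, where $h(u)=(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$.

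\begin{lemma}\label{lem:prob}
Under Assumptions~\ref{as:k}--\ref{as:source}, $\sqrt{\varepsilon^2+\eta^2}\le\frac54\theta$ with probability at least $1-\delta$.
\end{lemma}

We can now prove the deterministic estimate (Theorem~\ref{thm:det}) and deduce from it the bounds of \citet{HPPSS} (Theorem~\ref{thm:main}).

\begin{theorem}\label{thm:det}
Let Assumptions~\ref{as:k}--\ref{as:source} hold, let $a\in\{0,\frac12\}$, and let $\nu$ cover $t^a\varphi(t)$ with constant $c$. For every sample, every $\lambda\in(0,s]$ and every $m\ge1$,
\begin{multline*}
\|f^*-\fz\|_{(a)}\le\lambda^a(1+\varepsilon)^{2a}\bigg[(B+D)\frac{M'}{\kappa}(1+\varepsilon)\eta\\
+\frac{\gamma\max(1,\alpha)}{\sqrt m}\|C_*\|_{2}\,\varepsilon
+\frac{m^\alpha\gamma\omega^\nu}{c}\|C_o\|_2\,\varphi(\lambda)\bigg].
\end{multline*}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:HS} applies to $\psi(u)=\sqrt u$ with $L=1$. Hence
\begin{equation}\label{eq:sqrt}
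\|\hT^{-1/2}T^{1/2}\|_{op}=\|T^{1/2}\hT^{-1/2}\|_{op}=\|I+(T^{1/2}-\hT^{1/2})\hT^{-1/2}\|_{op}\le1+\varepsilon .
\end{equation}
Write $E=\CYX-C_*\CX$, so that $\Cl-C_*=Eg_\lambda(\CX)-C_*r_\lambda(\CX)$. By $C_X\le T$ and \eqref{eq:sqrt},
\[
\|f^*-\fz\|_{(a)}\le\|(\Cl-C_*)T^a\|_2\le(1+\varepsilon)^{2a}\Big(
\underbrace{\|C_*r_\lambda(\CX)\hT^a\|_2}_{\mathbf A}+\underbrace{\|Eg_\lambda(\CX)\hT^a\|_2}_{\mathbf B}\Big).
\]

For Term~$\mathbf A$, compute the norm in an eigenbasis of $\hT$ and use \eqref{eq:w1}. Then replace $w(\hT)$ by $w(T)$:
\begin{align*}
\mathbf A&\le\gamma(\omega\lambda)^a\,\|C_*w(\hT)\|_2\\
&\le\gamma(\omega\lambda)^a\Big(\|C_o\varphi(C_X)w(T)\|_2+\|C_*\|_2\,\|w(\hT)-w(T)\|_2\Big)\\
&\le\gamma(\omega\lambda)^a\Big(\frac{(m\omega)^\alpha}{c}\|C_o\|_2\,\varphi(\lambda)+\frac{\max(1,\alpha)}{\sqrt{m\omega}}\|C_*\|_2\,\varepsilon\Big).
\end{align*}
The last line uses \eqref{eq:w2} for the first summand, and \eqref{eq:w3} with Lemma~\ref{lem:HS} for the second.

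For Term~$\mathbf B$, the bound $(t+\lambda)|g_\lambda(t)|\le B+D$ and \eqref{eq:sqrt} give
\[
\mathbf B\le\|ET^{-1/2}\|_2\,\|T^{1/2}\hT^{-1/2}\|_{op}\,\|\hT^{a+1/2}g_\lambda(\CX)\|_{op}
\le\frac{M'\sqrt\lambda}{\kappa}\,\eta\,(1+\varepsilon)\,(B+D)\lambda^{a-1/2}.
\]
Adding the two estimates and using $\omega^a\le\sqrt\omega$ proves the theorem.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:k}--\ref{as:source} hold, let $a\in\{0,\frac12\}$, and let $\nu$ cover $t^a\varphi(t)$ with constant $c$. If $\theta\le\frac12$, then with probability at least $1-\delta$,
\[
\|f^*-\fz\|_{(a)}\le\lambda^a\left[\left(\frac{A_1}{n\lambda}+A_2\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}\right)\log\frac2\delta+A_3\,\varphi(\lambda)\right].
\]
Here $A_1=4b\kappa Q$, $A_2=2\sqrt b\,Q$ and $A_3=\Gamma\|C_o\|_2$, where
\begin{align*}
\Gamma&=2^{2\nu-\bar\nu}(\gamma_\nu+\gamma)\max(1,1/c),&\bar\nu&=\lfloor\nu-a\rfloor,\\
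Q&=\Gamma\,\bar\nu\,\kappa\|C_*\|_2+(5/2)^{a+1/2}(B+D)M,&M&=M'+\kappa\|C_*\|_2 .
\end{align*}
\end{theorem}

The cases $a=\frac12$ and $a=0$ are Theorems~16 and~17 of \citet{HPPSS}, respectively, including the values of $A_1,A_2,A_3$.

\medskip
\begin{proof}
On the event of Lemma~\ref{lem:prob} we have $\varepsilon,\eta\le\frac54\theta\le\frac58$. So $(1+\varepsilon)^{2a}\le d:=(5/3)^{2a}$ and, by the Cauchy--Schwarz inequality,
\[
(1+\varepsilon)\eta\le\eta+\tfrac58\varepsilon\le\tfrac65\sqrt{\varepsilon^2+\eta^2}\le\tfrac32\theta .
\]
Theorem~\ref{thm:det} now gives the asserted inequality with $Q$ and $\Gamma$ replaced by
\begin{equation}\label{eq:const}
Q_m=\frac{3d}2(B+D)M'+\frac{5d}{4}\,\frac{\gamma\max(1,\alpha)}{\sqrt m}\,\kappa\|C_*\|_2,\qquad
\Gamma_m=\frac{d\,m^\alpha\gamma\omega^\nu}{c}.
\end{equation}

It remains to compare constants. Letting $\lambda\to0$ in the last inequality of \eqref{eq:reg} shows that $D\ge1$, whence $|r_\lambda|\le1+D\le2D$. As $Q$ and $\Gamma$ are nondecreasing in $\gamma$, we may assume $\gamma\le2D$ from the start. Note also that
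\[
\tfrac32d\le(5/2)^{a+1/2},\qquad
\gamma\omega^\nu=(\gamma^{1/\nu}+\gamma_\nu^{1/\nu})^\nu\le2^{\max(\nu-1,0)}(\gamma+\gamma_\nu).
\]

If $\bar\nu\ge1$, take $m=1$. Then $d\,2^{\nu-1}\le2^{2\nu-\bar\nu}$ gives $\Gamma_1\le\Gamma$. The three factors of $2^{2\nu-\bar\nu}=2^{\bar\nu}\cdot4^a\cdot4^{\alpha-\bar\nu}$ are at least $\frac54$, $d$ and $1+\alpha-\bar\nu\ge\alpha/\bar\nu$, respectively, which gives $Q_1\le Q$.

If $\bar\nu=0$, that is $\alpha<1$, take $m=3$. Then $5\gamma/(4\sqrt3)\le\frac32D$ gives $Q_3\le\frac32d(B+D)M\le Q$. The number $d\,3^\alpha2^{\max(\nu-1,0)}$ equals $3^\nu$ when $a=0$, and is at most $\frac53(3\sqrt2)^\alpha\le2\cdot4^\alpha$ when $a=\frac12$. In both cases it is at most $4^\nu$, which gives $\Gamma_3\le\Gamma$.
\end{proof}

The learning rates follow by balancing $\theta$ against $\varphi(\lambda)$.

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem~\ref{thm:det}, suppose that the eigenvalues of $C_X$ satisfy $\mu_i\le c_0\,i^{-\mathbf b}$ with $\mathbf b>1$. Let $\Psi(t)=t^{\frac12+\frac1{2\mathbf b}}\varphi(t)$, and suppose that $\lambda=\Psi^{-1}(n^{-1/2})\le\min(1,s)$. If $\theta\le\frac12$, which for fixed $\delta$ holds for all large $n$, then with probability at least $1-\delta$,
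\[
\|f^*-\fz\|_{(a)}\le c_1\,\lambda^a\varphi(\lambda)\log\frac2\delta ,
\]
with $c_1$ independent of $n$ and $\delta$. Without the condition on $\theta$, the bound holds with the extra factor $(1+\varphi(\lambda)\log\frac2\delta)^{1+2a}$, which is bounded in $n$. For $\varphi(t)=t^r$ with $0<r\le\nu-a$, the rate is
\[
\lambda^a\varphi(\lambda)=n^{-\frac{\mathbf b(r+a)}{2\mathbf br+\mathbf b+1}} .
\]
\end{corollary}

\begin{proof}
We have $\mathcal N(\lambda)\le\int_0^\infty(1+\lambda u^{\mathbf b}/c_0)^{-1}du\lesssim\lambda^{-1/\mathbf b}$ and $(n\lambda)^{-1}=\lambda^{1/\mathbf b}\varphi(\lambda)^2$. Thus $\theta\lesssim\varphi(\lambda)\log(2/\delta)$, which tends to $0$ as $n\to\infty$. The first claim follows from Theorem~\ref{thm:main}, the second from Theorem~\ref{thm:det} and Lemma~\ref{lem:prob}, and the last by solving for $\lambda$.
\end{proof}

\begin{remark}
The constants \eqref{eq:const} are valid for every $m\ge1$. In $Q_1$ the coefficient of $\gamma\kappa\|C_*\|_2$ grows linearly in $\nu$ and involves neither $\gamma_\nu$ nor $c$. The corresponding term of $Q$ depends on both and carries the factor $\bar\nu\,2^{2\nu-\bar\nu}$.
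\end{remark}

\section{Proofs of Auxiliary Results}\label{sec:aux}

\begin{proof}\textbf{of Lemma~\ref{lem:HS}.}
The operators $\CX$ and $C_X$ are positive and compact. So $\mathcal H$ has orthonormal bases $(\hat e_i)$ and $(e_j)$ with $\hT\hat e_i=u_i\hat e_i$ and $Te_j=v_je_j$, where $u_i,v_j\ge\lambda$. Then
\begin{align*}
\big\langle(\psi(\hT)-\psi(T))e_j,\hat e_i\big\rangle&=(\psi(u_i)-\psi(v_j))\,\langle e_j,\hat e_i\rangle,\\
\big\langle(\hT-T)T^{-1/2}e_j,\hat e_i\big\rangle&=\frac{u_i-v_j}{\sqrt{v_j}}\,\langle e_j,\hat e_i\rangle .
\end{align*}
In absolute value, the first entry is at most $L$ times the second. Square and sum over $i$ and $j$.
\end{proof}

\begin{proof}\textbf{of Lemma~\ref{lem:w}.}
The covering condition says that $c\,t^\alpha/\varphi(t)\le\sigma^\alpha/\varphi(\sigma)$ for $0<t\le\sigma\le s$. Taking $t=\sigma$ gives $c\le1$, and letting $t\to0$ gives $\alpha>0$.

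For \eqref{eq:w1}, put $\varrho=(|r_\lambda(t)|/\gamma)^{1/\nu}$. By \eqref{eq:reg}, $\varrho\le1$ and $t\varrho\le(\omega-1)\lambda$. Hence $(t+\lambda)\varrho\le\omega\lambda$, and
\[
(t+\lambda)^a|r_\lambda(t)|=\gamma\,\big((t+\lambda)\varrho\big)^a\varrho^\alpha\le\gamma(\omega\lambda)^a\,w(t+\lambda).
\]

For $t\le\lambda$, \eqref{eq:w2} follows from $\varphi(t)\le\varphi(\lambda)$ and $w\le1$. For $t>\lambda$, multiply $\varphi(t)\le c^{-1}(t/\lambda)^\alpha\varphi(\lambda)$ by $w(t+\lambda)\le(m\omega\lambda/t)^\alpha$. This is the computation of \citet[Lemma~3.6]{Gupta}.

For \eqref{eq:w3}, put $\tau=m\omega\lambda$. Replacing $u,v$ by $\max(u,\tau),\max(v,\tau)$ preserves the left side and does not increase the right side, so let $u,v\ge\tau$. With $z=\min(u,v)/\max(u,v)$,
\[
|w(u)-w(v)|\le1-z^\alpha\le\max(1,\alpha)(1-z),\qquad
1-z=\frac{|u-v|}{\max(u,v)}\le\frac{|u-v|}{\sqrt{\tau v}} .
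\]
\end{proof}

\begin{proof}\textbf{of Lemma~\ref{lem:prob}.}
For $(x,y)\sim p$, define
\[
\zeta=\Big(\phi(x),\ \frac{\kappa}{M'}\big(y-f^*(x)\big)\Big)\in\mathcal H\oplus Y,\qquad
\xi=\frac{\beta(x)}{\sqrt\lambda}\,\zeta\otimes T^{-1/2}\phi(x)\in\mathcal S_2(\mathcal H,\mathcal H\oplus Y).
\]
Since $f^*(x)=\mathbb E[y|x]$, the mean of $\xi$ is $\lambda^{-1/2}(C_XT^{-1/2},0)$. The copies $\xi_i$ given by the sample therefore satisfy
\[
\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big\|_2^2=\varepsilon^2+\eta^2 .
\]
From $\|y-f^*(x)\|_Y\le2M'$ we get $\|\zeta\|\le\sqrt5\kappa$, so $\|\xi-\mathbb E\xi\|_2\le6b\kappa^2/\lambda$. The conditional variance of $y$ is at most $M'^2$, so $\mathbb E[\|\zeta\|^2|x]\le2\kappa^2$ and
\[
\mathbb E\|\xi-\mathbb E\xi\|_2^2\le\mathbb E\|\xi\|_2^2\le\frac{2b\kappa^2}{\lambda}\,\mathbb E_q\|T^{-1/2}\phi(x)\|_{\mathcal H}^2=\frac{2b\kappa^2\mathcal N(\lambda)}{\lambda}.
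\]
Write $\ell=\log(2/\delta)$. By Lemma~\ref{lem:Bern}, with probability at least $1-\delta$,
\[
\sqrt{\varepsilon^2+\eta^2}\le\frac{4b\kappa^2}{n\lambda}\,\ell+2\sqrt{\frac{b\kappa^2\mathcal N(\lambda)}{n\lambda}}\,\sqrt\ell .
\]
As $\ell>\log2>\frac{16}{25}$, we have $\sqrt\ell\le\frac54\ell$, and the right side is at most $\frac54\theta$.
\end{proof}

\end{document}
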